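# Linear Speedup in Local Steps Requires Local Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive optimizer in federated learning can run on the server or on the clients. Experiments favor the clients in convergence speed, but existing theory leaves open whether a better server could close the gap. We prove that it cannot. Consider objectives that are $L$-smooth in the $\ell_\infty$ norm and have initial gap $\Delta$. Let the server be arbitrary, see every local gradient, and broadcast any diagonal preconditioners and correction vectors. Let the clients also tune scalar or block-wise coefficients by any rule. Every such method needs $\Omega(L\Delta/\epsilon^2)$ rounds to reach $\|\nabla F\|_1\le\epsilon$, whatever the number $K$ of local steps. This holds in polynomial dimension, even for identical convex clients with exact gradients. In contrast, local Adam with a gradient correction needs $O(L\Delta/(K\epsilon^2))$ rounds on sufficiently similar clients with exact gradients, which is optimal among all algorithms. More generally, renewing the preconditioner $r$ times per round gives a speedup of exactly order $r$.

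## 1 Introduction

Federated learning (FL) saves communication by letting each client take $K$ gradient steps between synchronizations [2]. Many models are trained with coordinate-wise adaptive optimizers such as Adam [3], so a federated method must decide where to adapt its learning rates. *Global* methods do so once per round on the server. They either precondition the aggregated update [4] or send out a preconditioner that stays fixed during local training [5, 6]. *Local* methods let every client revise its preconditioner at every step.

Sun, Shen, Sun, Ding and Tao [1] put this choice at the center of their study of FedLADA. In their experiments FedAdam needs more than three times as many rounds as FedLADA to fit the training data, and a common correction on the clients does not repair it. Their explanation is informal, and their convergence bound has the same leading order as the one they list for FedAdam. This leaves a basic question.

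> Is the slowness of global adaptivity a defect of particular algorithms, or does local adaptivity provide something that no server can replace?

Euclidean smoothness cannot reveal such an advantage for identical clients with exact gradients, because plain gradient descent is already optimal there [7]. We use $\ell_\infty$-smoothness, the geometry commonly used to explain the advantage of sign descent and Adam over SGD [8, 9].

In this geometry global methods are strong competitors. A server can run sign descent, learn a preconditioner from all past gradients, and probe the objective at random points. Its clients can run momentum, line searches or conjugate gradients with that preconditioner. We show that, in the worst case, all of this makes $K$ local steps worth only a constant number of steps.

Our contributions are as follows.

- We prove a lower bound of $\Omega(L\Delta/\epsilon^2)$ rounds for all globally adaptive methods. It does not improve with $K$ or with the number of clients. The server may be randomized and obeys no span or zero-respecting restriction.
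- We analyze a corrected local Adam with fixed momentum parameters under heterogeneity, noise and partial participation. Its optimization term is $O(L\Delta/(K\epsilon^2))$. The bound requires no bounded gradients and contains neither the dimension nor the inverse of Adam's stability constant.
- We determine the trade-off between these extremes. For similar clients with exact gradients, the optimal number of rounds with $r\le K$ preconditioner renewals per round is $\Theta(L\Delta/(r\epsilon^2))$.

## 2 Related Work

**Federated Learning.** FedAvg [2] averages local SGD runs. SCAFFOLD [10] and FedCM [11] correct the local direction by control variates and by a shared momentum, respectively. Lower bounds for intermittent communication [12, 13] constrain local and global methods alike, so they do not distinguish the two. Patel et al. [13] show in Euclidean geometry that second-order similarity lets corrected local steps save rounds. Our upper bound uses their principle.

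FedAdam [4] adapts only on the server. Mime [5], local AMSGrad [6] and Local AdaAlter [14] use denominators that are determined when the round starts. Fed-LAMB [15] adds layer-wise local scaling, and the recent AdaFed [16] fixes one adaptive step size per round. Our lower bound covers all of these designs. It does not cover FedLADA [1], DiLoCo [17] or the corrected Adam of [18], which revise every coordinate's denominator inside a round.

The closest positive result is due to Cheng and Glasgow [19]. For identical weakly convex clients under Euclidean smoothness, they show that local Adam improves on the guarantee of minibatch Adam. They take $\beta_2$ very close to one, and they do not separate local Adam from local methods with a fixed preconditioner.

**Adaptive Optimization.** Advantages of coordinate-wise adaptivity over SGD are proved in [20] for convex problems and in [21] for stationary points. The competitors there do not learn a preconditioner, whereas ours learn an arbitrary diagonal one in every round.

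Our hard function is a smoothed maximum with decreasing offsets, following Guzmán and Nemirovski [22] and the parallel lower bounds of [23]. Viewing the iterates of a linear method as polynomials in the curvature is classical; see Arjevani and Shamir [24] for methods with oblivious coefficients. Here the coefficients may depend on the instance. We handle this by counting sign patterns [25, 26].

## 3 Methodology

### 3.1 Preliminary and Notations

**Problem setup.** Starting from $x^0=0$, we minimize

$$F(x)=\frac1m\sum_{i=1}^mF_i(x),\qquad x\in\mathbb R^d. \tag{1}$$

The goal is an output $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|_1\le\epsilon$.

There are $T$ rounds. In each round, $S$ clients make at most $K$ sequential gradient queries each. All queries and answers become common knowledge when the round ends. Queries and output are measurable functions of the earlier answers and a random seed, defined for every possible transcript.

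**Notations.** We write $Q=SK$ and $[n]=\{1,\dots,n\}$. Squares, square roots and quotients of vectors are taken coordinate-wise.

### 3.2 Federated Adaptive Optimizers

List the queries of a round in the order of the local steps as $x_1,\dots,x_Q$, and let $g_1,\dots,g_Q$ be the returned gradients. A *selection* consists of $B$ vectors $z_1,\dots,z_B$ and $B$ diagonal matrices $D_1,\dots,D_B$. It may be computed by any rule from everything observed so far.

**Definition 3.1.** An algorithm is *globally adaptive with budget $B$* if it makes a selection at the start of each round, and every query of that round satisfies

$$x_k\in\operatorname{span}\{z_\ell,\ D_\ell x_{k'},\ D_\ell g_{k'}:\ \ell\in[B],\ k'<k\}. \tag{2}$$

The coefficients in (2) may depend arbitrarily on all earlier answers, including those of the current round.

An algorithm is *$(r,B)$-adaptive* if each round splits into at most $r$ consecutive stages, each of which starts with a new selection and satisfies (2) for its own queries.

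**Global adaptivity.** This is the case $r=1$. The vectors $z_\ell$ can hold the model, momenta and control variates. The matrices $D_\ell$ can hold the identity, a server preconditioner, the clients' preconditioners from earlier rounds, and their restrictions to individual layers. The free coefficients cover step-size schedules, local momentum, proximal terms, norm clipping, line searches and layer-wise normalization. The server's update is unrestricted.

**Local adaptivity.** Every algorithm is $(K,S)$-adaptive, because it can select the next $S$ query points before each local step. Thus $r$ interpolates between global methods and all methods.

### 3.3 Corrected Local Adam

Algorithm 1 restarts both moments in each local phase. It corrects the gradient before preconditioning, as in [5, 18]. Each occurrence of $\hat g_i(x)$ denotes the mean of $b$ fresh stochastic gradients of $F_i$ at $x$. Clients are sampled uniformly without replacement, independently across rounds.

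**Algorithm 1.** For $e=0,\dots,T_0-1$:

1. For $R$ rounds, sample $S$ clients and collect $\hat g_i(x^e)$. Let $g_a$ be the mean of these $RS$ vectors.
2. Sample $S$ clients. Each sets $c_i=g_a-\hat g_i(x^e)$, $y_1=x^e$, $\mathbf m_0=0$ and $\mathbf v_0=\epsilon_v^2\mathbf 1$. For $k=1,\dots,K_0$ it computes
$$\begin{aligned}
g_k&=\hat g_i(y_k)+c_i, &\quad \mathbf m_k&=\beta_1\mathbf m_{k-1}+(1-\beta_1)g_k,\\
\mathbf v_k&=\beta_2\mathbf v_{k-1}+(1-\beta_2)g_k^2, &\quad y_{k+1}&=y_k-\eta\,\mathbf m_k/\sqrt{\mathbf v_k}.
\end{aligned}$$
3. Let $x^{e+1}$ be the mean of the clients' endpoints $y_{K_0+1}$ (Option I), or a uniformly chosen one of them (Option II).

Output $y_k$ for a uniformly random epoch $e$, participating client and $k\in[K_0]$.

For identical clients with exact gradients, $c_i=0$ and Step 1 can be dropped. Option I is then local Adam with model averaging.

### 3.4 Convergence Analysis

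**Assumption 3.2 (Smoothness).** $\|\nabla F(x)-\nabla F(y)\|_1\le L\|x-y\|_\infty$ for all $x,y$, and $F(0)-\inf F\le\Delta$.

**Assumption 3.3 (Heterogeneity).** Each $F_i-F$ satisfies the smoothness inequality of Assumption 3.2 with constant $\delta$. Moreover, for all $x$,
$$\sum_{j=1}^d\Big(\frac1m\sum_{i=1}^m\big(\partial_jF_i(x)-\partial_jF(x)\big)^2\Big)^{1/2}\le\zeta .$$

**Assumption 3.4 (Noise).** Each oracle call uses fresh randomness and is unbiased. For every client and point, the standard deviations of the $d$ coordinates of the answer sum to at most $\sigma$.

Our main result is the following lower bound.

**Theorem 3.5.** *There is a universal constant $C$ with the following property. Let $S,K,B,r,T$ be positive integers, and let $L,\Delta,\epsilon>0$ satisfy*

$$T\le\frac{L\Delta}{4000\,r\,\epsilon^2}.$$

*Then there is a dimension $d\le C(BSKrT)^{19}$ in which every randomized $(r,B)$-adaptive algorithm with $T$ rounds fails on some convex $F$ satisfying Assumption 3.2. Specifically, when all $F_i=F$ and the oracle returns exact values and gradients,*

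$$\Pr\big(\|\nabla F(\hat x)\|_1\ge2\epsilon\big)\ge\frac34 .$$

For the upper bound, let $\rho\in[0,L]$ satisfy
$$F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle-\tfrac\rho2\|y-x\|_\infty^2\quad\text{for all }x,y.$$
For convex $F$ one can take $\rho=0$. Put $\bar\delta=\delta+\rho$ under Option I and $\bar\delta=\delta$ under Option II. Let $\chi=\frac{m-S}{S(m-1)}$, with $\chi=0$ when $S=m$.

**Theorem 3.6.** *Let Assumptions 3.2–3.4 hold, and fix $0\le\beta_1<\sqrt{\beta_2}<1$. Set*

$$\eta=\frac\epsilon L,\qquad 0<\epsilon_v\le\frac\epsilon d,\qquad b=\max\Big\{1,\Big\lceil\frac{\sigma^2}{\epsilon^2}\Big\rceil\Big\},\qquad R=\max\Big\{1,\Big\lceil\frac{\chi\zeta^2}{\epsilon^2}\Big\rceil\Big\}.$$

*Suppose $K\ge2b$. Choose an integer $K_0\ge1$ with $(K_0+1)b\le K$ and $K_0\le\max\{1,L/\bar\delta\}$, and let $T_0=\lceil L\Delta/(K_0\epsilon^2)\rceil$. Then Algorithm 1 satisfies*

$$\mathbb E\|\nabla F(\hat x)\|_1\le C_\beta\,\epsilon,$$

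*where $C_\beta$ depends only on $\beta_1,\beta_2$. It uses $(R+1)T_0$ rounds. For the largest admissible $K_0$, this number is*

$$O\left(\Big(1+\frac{\chi\zeta^2}{\epsilon^2}\Big)\Big(1+\frac{\bar\delta\Delta}{\epsilon^2}+\frac{L\Delta}{K\epsilon^2}+\frac{L\Delta\sigma^2}{K\epsilon^4}\Big)\right). \tag{3}$$

**Corollary 3.7.** *Let $K\ge2$, $B\ge S$ and $L\Delta\ge4000K\epsilon^2$. Consider the problems with $\sigma=0$, $\delta\le L/K$ and $\chi\zeta^2\le\epsilon^2$. For every $r\in[K]$, the optimal worst-case number of rounds of $(r,B)$-adaptive algorithms, over all dimensions, is*

$$\Theta\Big(\frac{L\Delta}{r\epsilon^2}\Big).$$

*In particular, it is $\Theta(L\Delta/\epsilon^2)$ for globally adaptive algorithms and $\Theta(L\Delta/(K\epsilon^2))$ for unrestricted algorithms. Algorithm 1 attains these rates.*

**Remark 3.8.** Under full participation $\chi=0$, so the corollary allows arbitrarily large $\zeta$. The hard instance has $\delta=\zeta=\sigma=0$. The lower bound therefore holds at every level of heterogeneity and noise, and it is not caused by client drift.

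**Remark 3.9.** The budget $B$ affects the dimension in Theorem 3.5 but not the number of rounds. No fixed number of locally tuned block-wise learning rates can replace coordinate-wise ones.

## 4 Discussion: Global versus Local Adaptivity

The hard function is a smoothed maximum of $N$ links, each with its own block of coordinates. Progress on one link exposes the next. Most coordinates of a link are *flat*: they have tiny gradient entries, but together they carry almost all of the gradient's $\ell_1$ norm. A few randomly placed coordinates are *stiff*: they have much larger entries and random curvatures.

Adam moves both kinds by comparable amounts. Under (2), however, a step that is long enough for the flat coordinates throws the stiff ones far away. A low-degree polynomial in the curvature cannot suppress this effect at all curvatures at once. After the round, the server knows which coordinates were stiff and can finish the link. The next link then presents new ones.

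It matters that the geometry is revealed gradually. Suppose instead that a known positive diagonal matrix $D$ with $\operatorname{tr}D\le L$ satisfies $\nabla^2F\preceq D$ everywhere. Each step $x\mapsto x-D^{-1}\nabla F(x)$ then decreases $F$ by at least

$$\tfrac12\langle\nabla F(x),D^{-1}\nabla F(x)\rangle\ge\frac{\|\nabla F(x)\|_1^2}{2L}.$$

In that case a broadcast preconditioner already gives the factor $K$ on identical clients.

The results have several limits. The lower bound treats diagonal preconditioners, and its dimension is a large, unoptimized polynomial. The speedup is in $K$ rather than $S$, and we do not claim that the terms of (3) involving $\bar\delta$, $\sigma$ and $\zeta$ are optimal. Finally, Theorem 3.6 concerns Algorithm 1. It does not cover FedLADA's running maximum of second moments or its correction after preconditioning.

## 5 Conclusions

Under $\ell_\infty$-smoothness with similar clients, the worst-case benefit of local computation is determined by how often the coordinate-wise preconditioner is renewed. With one renewal per round, local steps save only a constant factor, whatever the server does. With a renewal at every step, Adam saves the full factor $K$. This gives a complexity-theoretic reason for the preference for local adaptivity reported in [1]. Whether broadcast dense preconditioners obey the same lower bound remains open.

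## Appendix A: Proofs

### A.1 Preliminary lemmas

Both lemmas are classical.

**Lemma A.1.** *If $V$ is a real polynomial of degree at most $Q$ and $J=4Q^2$, then $\max_{\lambda\in[J]}|V(\lambda)|\ge|V(0)|/2$.*

*Proof.* Let $M=\max_{[0,J]}|V|$. Markov's polynomial inequality gives $|V'|\le2Q^2M/J=M/2$ on $[0,J]$. A maximizer of $|V|$ lies within distance one of an integer in $[J]$. At that integer, $|V|\ge M/2\ge|V(0)|/2$. ∎

**Lemma A.2 ([25, 26]).** *Consider $n_0\ge q$ real polynomials in $q$ variables, each of degree at most $D\ge1$. As the variables range over $\mathbb R^q$, their vector of signs in $\{-1,0,1\}^{n_0}$ takes at most $(8eDn_0/q)^q$ values.*

### A.2 Proof of Theorem 3.5

Regard each stage as a round, and pad it to $Q$ queries by querying zero. This reduces the theorem to $r=1$, with $T$ replaced by $rT$. The proof uses only (2) and the fact that queries depend on earlier answers and the seed. We construct an unscaled instance and rescale it at the end.

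#### A.2.1 The hard function

Let $N=T+1$ and $H=BQN$. For a sufficiently large universal integer $C_0$, set

$$J=4Q^2,\quad h=C_0H^5,\quad \nu=\frac1{2hJ},\quad \kappa=\frac{\nu}{4h},\quad n=\frac4{\kappa\nu}=64h^3J^2,\quad \gamma=\frac1{4N}.$$

Take $d=Nn\le1024\,C_0^3H^{19}$. Write $x=(x^{(1)},\dots,x^{(N)})$ with blocks in $\mathbb R^n$.

Every coordinate receives an independent *type* $(s,\lambda)$. The sign $s$ is uniform in $\{\pm1\}$. Independently, $\lambda$ equals each element of $[J]$ with probability $h/(nJ)$, and equals zero otherwise. The coordinate is *flat* if $\lambda=0$ and *stiff* otherwise. Its weight is

$$w=s/n\ \text{ if it is flat},\qquad w=\kappa s\ \text{ if it is stiff}.$$

Using the types in block $j$, define for $y\in\mathbb R^n$

$$P_j(y)=\Big(\sum_{i=1}^n\lambda_iy_i^2\Big)^{1/2},\qquad \phi_j(y)=-\langle w,y\rangle+\nu\sqrt{1+P_j(y)^2}.$$

The links are

$$a_j(x)=\phi_j(x^{(j)})+(N+1-j)\,\omega(x),\qquad j\in[N],$$

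where

$$\omega(x)=4+\gamma\Lambda(x),\qquad\Lambda(x)=\sqrt{1+\|x\|_2^2/d}.$$

Put $\phi_{N+1}=a_{N+1}=0$. The offsets grow with $\|x\|_2$, which will prevent large queries from exposing later links.

Let $\psi(u)=e^u$ for $u\le0$ and $\psi(u)=1+u$ for $u\ge0$. Define

$$M_{N+1}=0,\qquad M_j=M_{j+1}+\psi(a_j-M_{j+1}),\qquad F=M_1. \tag{4}$$

Since $\max\{u,0\}\le\psi(u)\le\max\{u,0\}+1$, backward induction gives

$$\max_{l\ge j}a_l\le M_j\le\max_{l\ge j}\,(a_l+l-j+1). \tag{5}$$

For $t\in[N]$, let $G_t$ be the function obtained by starting recursion (4) from $M_t:=a_t+1$. It depends only on the types in blocks $1,\dots,t$.

A block is *regular* if it has at most $2h$ stiff coordinates. By the Chernoff bound, all blocks are regular with probability at least $1-Ne^{-h/3}$.

**Lemma A.3.** *If all blocks are regular, then $F$ is convex and satisfies Assumption 3.2 with $L=18$ and $\Delta=6N$.*

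*Proof.* Each $a_j$ is convex. The map $(u,v)\mapsto v+\psi(u-v)$ is convex and nondecreasing in both arguments, so every $M_j$ is convex. By (5), $F\ge0$ and $F(0)\le\nu+N(4+\gamma)+1\le6N$.

Restrict all functions to a line whose direction has $\ell_\infty$ norm one. In a regular block, $\sum_i\lambda_i\le1/\nu$ and $\|w\|_1\le1+\nu/2$. Also $|\Lambda'|\le1$ and $\Lambda''\le1$. Therefore

$$|a_j'|\le1+\nu/2+\sqrt\nu+1/4\le2,\qquad a_j''\le1+1/4\le2.$$

Put $u=a_j-M_{j+1}$ and $p=\psi'(u)=\min\{e^u,1\}$. Then

$$M_j'=p\,a_j'+(1-p)M_{j+1}'.$$

By induction, $M_j'$ is locally Lipschitz, $|M_j'|\le2$ and $|u'|\le4$. Almost everywhere we have $p'u'\le p(u')^2\le16p$, and hence

$$M_j''=p\,a_j''+(1-p)M_{j+1}''+p'u'\le18p+(1-p)M_{j+1}''.$$

Thus $M_1''\le18$ almost everywhere, which yields

$$F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+9\|y-x\|_\infty^2.$$

For a differentiable convex function, this inequality is equivalent to the gradient being $18$-Lipschitz from $\ell_\infty$ to $\ell_1$ [27, Theorem 2.1.5]. ∎

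Call a point $x$ *$t$-good* if

$$\phi_t(x^{(t)})\ge-\omega(x)/4\qquad\text{and}\qquad\phi_l(x^{(l)})\le\omega(x)/4\quad\text{for all }t<l\le N. \tag{6}$$

**Lemma A.4.** *If $x$ is $t$-good, then $F=G_t$ near $x$. If in addition all blocks are regular, then $\|\nabla F(x)\|_1\ge1/2$.*

*Proof.* For $t<l\le N+1$, we have at $x$

$$a_l+(l-t)-a_t=\phi_l-\phi_t-(l-t)(\omega-1)\le1-\omega/2<0.$$

By (5), $M_{t+1}<a_t$ at $x$, and by continuity also near $x$. There $M_t=a_t+1$, so $F=G_t$.

The chain rule gives $\nabla G_t=\sum_{j\le t}p_j\nabla a_j$ for a probability vector $(p_j)$ depending on $x$. Let $v$ equal $s_i$ on each flat coordinate and zero on each stiff coordinate. Then $\|v\|_\infty\le1$, and for every $j\le t$,

$$\langle\nabla a_j,v\rangle\le-\frac{n-2h}{n}+N\gamma\le-\frac12.$$

Hence $\langle\nabla F(x),v\rangle\le-1/2$. ∎

#### A.2.2 Bounding the unseen blocks

For a block $y$ of $x$, write $Y=\|y\|_2/\sqrt n$. Since $d=Nn$,

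$$Y\le\sqrt N\,\Lambda(x). \tag{7}$$

**Lemma A.5.** *If a random point $x$ is independent of the types in block $j$, then*
$$\Pr\big(|\phi_j(x^{(j)})|>\omega(x)/4\big)\le512\,\nu N^3.$$

*Proof.* Condition on $x$ and put $y=x^{(j)}$. Independence of the signs gives

$$\mathbb E\langle w,y\rangle^2\le(1/n+h\kappa^2)Y^2\le2\nu^2Y^2.$$

Also $\mathbb EP_j(y)^2\le hJY^2$. So $W=|\langle w,y\rangle|+\nu P_j(y)$ satisfies

$$\mathbb EW^2\le4\nu^2hJY^2=2\nu Y^2\le2\nu N\Lambda^2.$$

It follows that $\Pr(W>\gamma\Lambda/4)\le32\nu N/\gamma^2=512\nu N^3$. Outside this event, $|\phi_j(y)|\le\nu+W\le\omega/4$. ∎

#### A.2.3 Bounding the current block

Let $y=x^{(t)}$. The formula $\nabla G_t=\sum_{j\le t}p_j\nabla a_j$ shows that the entries of $\nabla G_t(x)$ in block $t$ have the form

$$-\pi w_i+(\alpha\lambda_i+\alpha')\,y_i. \tag{8}$$

The scalars $\pi,\alpha,\alpha'$ depend on $x$ and on the types, but they are the same for all $i$.

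Fix a selection, and consider $Q$ queries that obey (2) and are answered by $G_t$. Let $\theta$ list all $BQ^2$ coefficients in (2), together with the three scalars of (8) for each query. If coordinate $i$ of block $t$ has type $(s,\lambda)$ and weight $w$, its successive values obey

$$y_{k,i}=\sum_\ell\theta_{k\ell}\,z_{\ell,i}+\sum_{k'<k}\sum_\ell D_{\ell,ii}\Big[\theta'_{kk'\ell}\,y_{k',i}+\theta''_{kk'\ell}\big(-\pi_{k'}w+(\alpha_{k'}\lambda+\alpha'_{k'})y_{k',i}\big)\Big]. \tag{9}$$

We now treat $\theta$ as a free parameter. For fixed $\theta$, the coordinates in (9) evolve separately. The next lemma holds for all $\theta$ at once, so it also covers a $\theta$ that depends on the types.

**Lemma A.6.** *Fix a selection and let $\xi=(48^2N^3)^{-1}$. With probability at least $1-1/(100N)$ over the types in block $t$, the following holds. If the block is regular, then for every $\theta$ and every $k\in[Q]$, the vector $y=y_k$ in (9) satisfies*

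$$\phi_t(y)\ge-3\sqrt\xi\;Y .$$

*Proof.* Fix $k$ and omit it from the notation. We take a union bound over $k$ in Step 2. By induction on (9), the value of coordinate $i$ under type $\tau=(s,\lambda)$ is

$$y_i(\tau;\theta)=U_i(\lambda;\theta)+V_i(\lambda;\theta)\,w.$$

Here $U_i$ and $V_i$ are polynomials determined by the selection. Their degree is at most $Q$ in $\lambda$ and at most $2Q$ in $\theta$.

Put $f_i(\theta)=V_i(0;\theta)/n$. For $c\ge0$ define

$$\begin{aligned}
I(\theta,c)&=\{i:\ |f_i(\theta)|>c\},\\
\mathcal A_i(\theta,c)&=\{\text{stiff types }\tau:\ |y_i(\tau;\theta)|>2c/\nu\},\\
Z_i(\tau;\theta,c)&=\mathbf 1\{\lambda=0\}\big(\mathbf 1\{s\,y_i(\tau;\theta)>c\}-\mathbf 1\{s\,y_i(\tau;\theta)<-c\}\big).
\end{aligned}$$

These sets and functions do not depend on the realized types, which we denote by $\tau_i$.

*Step 1: $\mathcal A_i$ is nonempty for $i\in I$.* Lemma A.1 gives $\lambda\in[J]$ with $|V_i(\lambda;\theta)|>nc/2$. For one of the two signs $s$,

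$$|U_i+V_i\kappa s|\ge\kappa|V_i|>\kappa nc/2=2c/\nu.$$

Consequently $\Pr(\tau_i\in\mathcal A_i)\ge h/(2nJ)$.

*Step 2: two uniform events.* We show that, with the stated probability, the following hold for all $k$, $\theta$ and $c\ge0$:

- **(E1)** If $|I(\theta,c)|>\xi n$, then $\tau_i\in\mathcal A_i(\theta,c)$ for some $i$.
- **(E2)** $\sum_i\big(Z_i(\tau_i;\theta,c)-\mathbb E_\tau Z_i(\tau;\theta,c)\big)\le\xi n$.

For fixed $(k,\theta,c)$, Step 1 shows that (E1) fails with probability at most $e^{-\xi h/(2J)}$. By Hoeffding's inequality, (E2) fails with probability at most $e^{-\xi^2n/2}\le e^{-\xi h/(2J)}$.

The objects $I$, $\mathcal A_i$ and $Z_i(\cdot)$ are determined by the signs of the following polynomials in $(\theta,c)$:

- $f_i\pm c$;
- $y_i(\tau;\theta)\pm c$, for the two flat types;
- $y_i(\tau;\theta)\pm2c/\nu$, for the $2J$ stiff types.

There are $n(4J+6)\le6Jn$ of them. They have degree at most $2Q$ in $BQ^2+3Q+1\le5BQ^2$ variables. By Lemma A.2, the number $\Pi$ of sign patterns satisfies

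$$\log\Pi\le5BQ^2\log(96e\,QJn)=O\big(BQ^2\log(C_0H)\big),$$

with a universal implied constant. On the other hand,

$$\frac{\xi h}{2J}=\frac{C_0B^5Q^3N^2}{18432}\ge\frac{C_0H}{18432}\,BQ^2.$$

For large $C_0$, the union bound $2Q\,\Pi\,e^{-\xi h/(2J)}$ is therefore at most $1/(100N)$.

*Step 3: the estimate.* Assume (E1), (E2) and regularity. Take any $\theta$, let $y_i=y_i(\tau_i;\theta)$, and put $P=P_t(y)$. The claim is trivial if $Y=0$, so assume $Y>0$. Set

$$c_0=\nu P/2,\qquad c_1=Y/\sqrt\xi.$$

Every stiff coordinate has $\lambda_i\ge1$, and hence $|y_i|\le P=2c_0/\nu$. By (E1),

$$|I(\theta,c_0)|\le\xi n. \tag{10}$$

Let $\operatorname{clip}$ denote the projection onto $[-c_1,c_1]$, so that

$$\operatorname{clip}(u)=\int_0^{c_1}\big(\mathbf 1\{u>c\}-\mathbf 1\{u<-c\}\big)\,dc.$$

For a flat type, $s\,y_i(\tau;\theta)=s\,U_i(0;\theta)+f_i$. The function $\operatorname{clip}$ is odd, $1$-Lipschitz and bounded by $c_1$. Thus

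$$\mathbb E_s\operatorname{clip}\big(s\,U_i(0;\theta)+f_i\big)\le\min\{|f_i|,c_1\}.$$

Integrate (E2) over $c\in[0,c_1]$ and apply (10). This gives

$$\frac1n\sum_{i\text{ flat}}\operatorname{clip}(s_iy_i)\le\xi c_1+\frac1n\sum_i\min\{|f_i|,c_1\}\le c_0+2\xi c_1.$$

Since $u\le\operatorname{clip}(u)+u^2/c_1$, we obtain

$$\sum_{i\text{ flat}}w_iy_i\le c_0+2\xi c_1+\frac{Y^2}{c_1}=\frac{\nu P}2+3\sqrt\xi\,Y.$$

By regularity, $\sum_{i\text{ stiff}}w_iy_i\le2h\kappa P=\nu P/2$. Therefore

$$\phi_t(y)\ge-\langle w,y\rangle+\nu P\ge-3\sqrt\xi\,Y.\qquad∎$$

By (7) and the choice of $\xi$, the conclusion of Lemma A.6 implies

$$\phi_t(x^{(t)})\ge-3\sqrt{\xi N}\,\Lambda(x)=-\gamma\Lambda(x)/4\ge-\omega(x)/4. \tag{11}$$

#### A.2.4 Combining the bounds

Draw the types independently of the algorithm's seed. Consider an auxiliary run in which the queries of round $t$ are answered by $G_t$. In this run:

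- The selection of round $t$ is independent of block $t$. So Lemma A.6 applies conditionally on that selection.
- Every query of round $t$ is independent of all blocks $l>t$. So Lemma A.5 applies to these blocks.
- The output is independent of block $N=T+1$. So Lemma A.5 applies to it as well.

Lemma A.5 is used at most $QN^2$ times and Lemma A.6 at most $N$ times. Including irregularity, the total failure probability is at most

$$Ne^{-h/3}+512\,\nu QN^5+\frac1{100}\le Ne^{-h/3}+\frac{64}{C_0}+\frac1{100}\le\frac14$$

for large $C_0$.

Outside the failure event, all blocks are regular. By (11) and Lemma A.5, every query of round $t$ is $t$-good and the output is $N$-good. By Lemma A.4, every auxiliary answer equals the answer of $F$ at the same point. Induction over the queries then shows that the true run on $F$, with the same seed, coincides with the auxiliary run. Lemma A.4 also gives $\|\nabla F(\hat x)\|_1\ge1/2$.

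Averaging over the types, we find a regular realization for which the true run satisfies this inequality with probability at least $3/4$ over the seed.

Finally, let

$$\tilde F(x)=\frac{288\epsilon^2}{L}\,F\Big(\frac{Lx}{72\epsilon}\Big).$$

Rescaling preserves Definition 3.1, so the preceding argument applies to the algorithm induced on $F$. The function $\tilde F$ is convex and $L$-smooth. Its gradient equals $4\epsilon\nabla F$ at the corresponding point. Its initial gap is at most

$$1728N\epsilon^2/L\le3456\,T\epsilon^2/L\le\Delta.$$

This proves Theorem 3.5. ∎

### A.3 Proof of Theorem 3.6

Constants in $O_\beta(\cdot)$ depend only on $\beta_1,\beta_2$. Fix an epoch and a participating client. Put $\mu=\sqrt{\beta_2}$ and $u_k=\mathbf m_k/\sqrt{\mathbf v_k}$. Applying the Cauchy–Schwarz inequality to the expansion of $\mathbf m_k$ gives

$$\|u_k\|_\infty\le C_1:=\frac{1-\beta_1}{\sqrt{(1-\beta_2)(1-\beta_1^2/\beta_2)}}. \tag{12}$$

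Define

$$\Gamma_k=\|\nabla F(y_k)\|_1,\qquad\mathcal E_k=d\epsilon_v+\sum_{l=1}^k\mu^{k-l}\|g_l-\nabla F(y_k)\|_1.$$

#### A.3.1 Bounding the gradient error

Each minibatch has expected $\ell_1$ error at most $\sigma/\sqrt b\le\epsilon$. Apply the variance formula for sampling without replacement to each coordinate. It bounds the expected $\ell_1$ norm of the client-sampling error in $g_a$ by $\zeta\sqrt{\chi/R}\le\epsilon$. Hence $\mathbb E\|g_a-\nabla F(x^e)\|_1\le2\epsilon$.

The vector $g_l-\nabla F(y_l)$ is the sum of this error, two minibatch errors, and

$$\nabla(F_i-F)(y_l)-\nabla(F_i-F)(x^e).$$

By (12), the last term has $\ell_1$ norm at most $\delta(K_0-1)\eta C_1\le C_1\epsilon$. Moreover, $\|\nabla F(y_l)-\nabla F(y_k)\|_1\le(k-l)C_1\epsilon$. Therefore

$$\mathbb E\,\mathcal E_k\le\epsilon+\sum_{j\ge0}\mu^j(4+C_1+jC_1)\,\epsilon=O_\beta(\epsilon). \tag{13}$$

#### A.3.2 Bounding one local step

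Use $\beta_1\le\mu$ for the first moment and subadditivity of the square root for the second. This gives

$$\|\mathbf m_k-(1-\beta_1^k)\nabla F(y_k)\|_1\le\mathcal E_k,\qquad\|\sqrt{\mathbf v_k}\|_1\le\frac{\Gamma_k}{1-\mu}+\mathcal E_k. \tag{14}$$

Let $a=(1-\beta_1)(1-\mu)\le1$ and $c_\beta=(1-\beta_1)^2(1-\mu)$. In each coordinate,

$$\mathbf m_k^2/\sqrt{\mathbf v_k}\ge2a|\mathbf m_k|-a^2\sqrt{\mathbf v_k}.$$

Summing over coordinates and using (14),

$$\langle\mathbf m_k,u_k\rangle\ge2a\big((1-\beta_1)\Gamma_k-\mathcal E_k\big)-a^2\Big(\frac{\Gamma_k}{1-\mu}+\mathcal E_k\Big)\ge c_\beta\Gamma_k-3\mathcal E_k.$$

Since $1-\beta_1\le1-\beta_1^k\le1$, inequalities (12) and (14) now yield

$$\langle\nabla F(y_k),u_k\rangle\ge c_\beta\Gamma_k-\frac{3+C_1}{1-\beta_1}\,\mathcal E_k.$$

Together with smoothness, (13) and $L\eta=\epsilon$, this implies

$$\mathbb EF(y_{k+1})\le\mathbb EF(y_k)-\eta c_\beta\,\mathbb E\Gamma_k+O_\beta(\eta\epsilon). \tag{15}$$

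#### A.3.3 Combining the bounds

Under Option II, $\mathbb EF(x^{e+1})$ equals the expected mean of the endpoint values.

Under Option I, every endpoint lies within $\ell_\infty$ distance $2K_0\eta C_1$ of $x^{e+1}$. By the definition of $\rho$, the value $F(x^{e+1})$ exceeds the mean of the endpoint values by at most

$$2\rho K_0^2\eta^2C_1^2\le2C_1^2K_0\eta\epsilon,$$

where we used $\rho K_0\le L$.

In both cases, average (15) over clients and sum over steps and epochs. We obtain

$$c_\beta\,\mathbb E\|\nabla F(\hat x)\|_1\le\frac{\Delta}{\eta K_0T_0}+O_\beta(\epsilon)=O_\beta(\epsilon).$$

A client makes at most $(K_0+1)b\le K$ oracle calls per round. The largest admissible $K_0$ satisfies $1/K_0\le3b/K+2\bar\delta/L$. Substituting this into $(R+1)T_0$ gives (3). ∎

### A.4 Proof of Corollary 3.7

The instance of Theorem 3.5 belongs to the stated class. On it, every $(r,B)$-adaptive algorithm with at most $L\Delta/(4000r\epsilon^2)$ rounds has $\mathbb E\|\nabla F(\hat x)\|_1\ge3\epsilon/2$. This is the lower bound.

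For the upper bound, fix $(\beta_1,\beta_2)=(0.9,0.99)$. Apply Theorem 3.6 with Option II, accuracy $\epsilon/C_\beta$, and

$$K_0=\min\{r,K-1\}\ge r/2.$$

This choice is admissible because $b=1$ and $\delta\le L/K$. Also $R=O(1)$. Each client queries only the points $y_1,\dots,y_{K_0}$ in a round, so the algorithm is $(K_0,S)$-adaptive and hence $(r,B)$-adaptive. It uses $O(L\Delta/(r\epsilon^2))$ rounds.

The statement for unrestricted algorithms is the case $r=K$, since every algorithm is $(K,S)$-adaptive. ∎
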